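# A SHORT CONVERGENCE PROOF FOR THE WIEST–POLAK PHASE I – PHASE II METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Wiest and Polak that their generalized quadratic programming-based method converges linearly, from a feasible or infeasible start. The hypotheses are theirs: twice continuously differentiable data, and a bounded constraint level set containing just one stationary point, which is feasible and satisfies the Mangasarian–Fromovitz, second-order sufficiency and strict complementarity conditions. The proof needs no conceptual algorithm, no exact penalty theorems and no rate theory for minimax methods. It also improves their bound on the convergence ratio of the penalty function.

## KEY WORDS

Feasible directions, method of centers, augmented Lagrangian, linear convergence.

## 1. INTRODUCTION

This paper concerns the problem

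$$\min_{x\in\mathbb R^n}\{\,f^0(x)\mid f^j(x)\le 0,\ \ j\in\underline p\,\},\tag{1.1}$$

with $\underline p=\{1,\dots,p\}$ and continuously differentiable functions $f^j$. Wiest and Polak [Wie.1] introduced a method for (1.1) that corrects the search direction of the Polak–Mayne–Trahan (PMT) method of centers [Pol.1] by one projection and one scalar minimization. The corrected direction approximates the solution of a quadratically constrained model of (1.1), which they call a generalized quadratic program (GQP). Their main result, Theorem 5.2 of [Wie.1], says that under Assumption 4.1 below the iterates converge to the solution and an $\ell_\infty$ penalty function converges linearly. If some iterate is feasible, the convergence ratio of the cost is at most $1-\beta m/M$. Here $\beta$ is the backtracking factor, and $m$ and $M$ are lower and upper curvature bounds.

Linear rates for the underlying method of centers were obtained for convex problems in [Pir.1], and under second-order sufficiency conditions in [Cha.1]. Subproblems of GQP type reappeared in the moving balls method [Aus.1], whose rate has been studied under strong convexity and by means of the Kurdyka–Łojasiewicz inequality [Bol.1, Yu.1]. For first-order sequential quadratic programming, there are linear rates under quadratic growth [Ani.1], and explicit ratios for equality constraints [Bai.1]. These results concern other algorithms. The only proof of the Wiest–Polak theorem that we know of is the original one.

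That proof is indirect. It analyzes a conceptual algorithm that solves the GQP exactly. Two exact penalty theorems [Han.1] turn this algorithm into a minimax method, and the central rate estimate is then imported from [Wie.2]. Finally, the implementable and conceptual algorithms are shown to agree near the solution.

We work only with the implementable algorithm and the multiplier $\mu$ that it computes. The proof rests on two observations.

1. Near the solution, the correction changes the predicted change in cost from the PMT value $w$ to $w/\mu^0+O(w^2)$. One scalar quadratic equation shows this.
2. The error in the penalty function and its decrease in one step can both be compared with a single quantity: a complementarity residual plus a multiple of the squared length of the PMT direction.

These give a one-step contraction, from which both convergence and the rate follow. The ratio is $1-\beta m/M$ for every admissible penalty parameter, even if no iterate is feasible.

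The other ingredients are not new. We convexify the Lagrangian by a quadratic term [Fin.1, Deb.1, Hes.1] and apply Polyak's gradient inequality [Poly.1]. Bounding the error by the optimal value of the search direction problem goes back at least to [Pir.1]. From [Wie.1] we take the projected multiplier equation (4.3), the step size estimate and the use of an invariant level set, and Section 3 condenses their global argument. All of these are proved where they are used.

Section 2 states the algorithm, and Section 3 treats accumulation points. The local estimates are in Section 4, and the main theorem is in Section 5.

## 2. PROPERTIES OF THE WIEST–POLAK ALGORITHM

Let $\psi=\max_{j\in\underline p}f^j$ and $\psi_+=\max\{\psi,0\}$. Let $\Sigma$ be the set of nonnegative vectors $(\nu^0,\dots,\nu^p)$ whose components sum to one. A point $x$ is *stationary*, with *multiplier* $\nu\in\Sigma$, if

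$$\sum_{j\ge0}\nu^j\nabla f^j(x)=0,\qquad \sum_{j\ge1}\nu^jf^j(x)=\psi_+(x).\tag{2.1}$$

Fix $\gamma>0$. The quadratic models at $x$ are

$$q^0(y)=\langle\nabla f^0(x),y\rangle+\tfrac\gamma2|y|^2,\qquad q^j(y)=f^j(x)+\langle\nabla f^j(x),y\rangle+\tfrac\gamma2|y|^2\quad(j\in\underline p).$$

We usually suppress dependence on $x$. The PMT direction $h$ is the minimizer of $\max_{j\ge0}q^j$. We denote the minimum value by $w$ and put $\theta(x)=w-\psi_+(x)$. By the first-order condition for a minimax problem, there is a $\mu\in\Sigma$ with

$$\sum_{j\ge0}\mu^j\nabla q^j(h)=0,\qquad q^j(h)=w\ \text{ whenever }\mu^j>0.\tag{2.2}$$

Every $q^j$ has Hessian $\gamma I$, so (2.2) gives the identity

$$\sum_{j\ge0}\mu^jq^j(y)=w+\tfrac\gamma2|y-h|^2\qquad\forall y\in\mathbb R^n.\tag{2.3}$$

Comparing values and gradients at $y=0$ yields

$$w=\sum_{j\ge1}\mu^jf^j(x)-\tfrac\gamma2|h|^2,\qquad \sum_{j\ge0}\mu^j\nabla f^j(x)=-\gamma h.\tag{2.4}$$

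For any $\nu\in\Sigma$ we have $\min_y\sum_{j\ge0}\nu^jq^j(y)\le\sum_{j\ge0}\nu^jq^j(h)\le w$, with equality throughout exactly when $\nu$ satisfies (2.2). Hence

$$\theta(x)=\max_{\nu\in\Sigma}\Big\{\sum_{j\ge1}\nu^jf^j(x)-\psi_+(x)-\frac1{2\gamma}\Big|\sum_{j\ge0}\nu^j\nabla f^j(x)\Big|^2\Big\},\tag{2.5}$$

and the maximizers are the solutions of (2.2). It follows from (2.5) that $\theta$ is continuous and nonpositive, and that it vanishes exactly at the stationary points. At such a point, the maximizers are the multipliers.

The following is Algorithm 5.1 of [Wie.1], with its search direction subprocedure written out.

**Algorithm 2.1**

**Data:** $x_0\in\mathbb R^n$, $\beta\in(0,1)$, $\gamma>0$. For $i=0,1,\dots$, perform these steps with $x=x_i$.

**Step 1:** Find any maximizer $\mu$ in (2.5), and obtain $h$ from (2.4). Put $J=\{j\in\underline p\mid\mu^j>0\}$.

**Step 2:** Let $S=\operatorname{span}\{\nabla f^j(x)-\nabla f^k(x)\mid j,k\in J\}$, and let $\Delta$ be the orthogonal projection of $\nabla q^0(h)$ onto $S^\perp$. Put

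$$Y=\{y\in h+\mathbb R\Delta\mid q^j(y)\le0\ \ \forall j\in\underline p\}.$$

Let $d$ minimize $q^0$ over $Y$. If $Y$ is empty, let $d=h$.

**Step 3:** Put $r=\max\{0,q^1(d),\dots,q^p(d)\}$. Find the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ for which

$$f^0(x+\lambda d)-f^0(x)\le\lambda q^0(d),\qquad \psi_+(x+\lambda d)-\psi_+(x)\le\lambda\,[r-\psi_+(x)].\tag{2.6}$$

**Step 4:** Set $x_{i+1}=x^+$, where $x^+=x+\lambda d$. □

**Lemma 2.1:** (a) *We have $r\le\max\{0,w\}\le\psi_+(x)$. If $w\le0$, then $q^0(d)\le w$.*

(b) *A number $\lambda\in(0,1]$ satisfies* (2.6) *provided that*

$$f^j(x+\lambda d)-f^j(x)-\lambda\langle\nabla f^j(x),d\rangle\le\tfrac12\lambda\gamma|d|^2\qquad\forall j\ge0.\tag{2.7}$$

**Proof:** (a) Either $d\in Y$ and $r=0$, or $d=h$ and $r\le\max\{0,w\}$. Also $w\le\psi_+(x)$, because $\theta\le0$. If $w\le0$, then $h\in Y$, so $q^0(d)\le q^0(h)\le w$.

(b) For $j=0$, (2.7) is the first inequality in (2.6). For $j\ge1$, it gives

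$$f^j(x+\lambda d)\le(1-\lambda)f^j(x)+\lambda q^j(d)\le(1-\lambda)\psi_+(x)+\lambda r.$$

The right-hand side is nonnegative, so the second inequality follows. □

Condition (2.7) holds for all small $\lambda$ (trivially if $d=0$), so the algorithm is well defined. By (2.6) and part (a), $\psi_+(x_i)$ is nonincreasing.

## 3. GLOBAL BEHAVIOR

The next result is Theorem 5.1 of [Wie.1]. It requires only continuous first derivatives.

**Theorem 3.1:** *Let $\bar x$ be an accumulation point of a sequence $\{x_i\}$ generated by Algorithm 2.1. Then $\liminf_i|\theta(x_i)|=0$. If some iterate is feasible, or if $\psi(\bar x)>0$, then $\theta(\bar x)=0$.*

**Proof:** Let $x_i\to\bar x$ along an index set $K$, and mark quantities computed at $x_i$ by the subscript $i$. If $\theta(\bar x)=0$, both assertions hold. So suppose that $\theta(\bar x)<0$. We rule out two cases at once.

- If $\psi_+(\bar x)>0$, put $\phi=\psi_+$ and $a_i=r_i-\psi_+(x_i)$. By Lemma 2.1(a), $a_i\le\max\{-\psi_+(x_i),\theta(x_i)\}$.
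- If $\psi_+(\bar x)=0$ and $w_i\le0$ for all large $i$, put $\phi=f^0$ and $a_i=q_i^0(d_i)$. Then $a_i\le w_i$ for large $i$, and $w_i\to\theta(\bar x)$ along $K$.

In both cases,

$$\phi(x_{i+1})-\phi(x_i)\le\lambda_ia_i\le0\ \text{ for all large }i,\qquad\limsup_{i\in K}a_i<0.\tag{3.1}$$

The $d_i$ are bounded along $K$, since $q_i^1(d_i)\le r_i\le\psi_+(x_0)$. They are also eventually bounded away from zero, since $d_i\to0$ along a subsequence of $K$ would force $a_i\to0$ there. The left side of (2.7) is $o(\lambda)$ uniformly in $i\in K$, by uniform continuity of the gradients on bounded sets. Hence Lemma 2.1(b) bounds $\lambda_i$ away from zero along $K$. Now (3.1) gives $\phi(x_i)\to-\infty$, although $\phi(x_i)\to\phi(\bar x)$ along $K$.

Therefore $\psi_+(\bar x)=0$, and $w_i>0$ infinitely often. Since $w_i\le\psi_+(x_i)$ and $\psi_+(x_i)$ is nonincreasing, no iterate is feasible. This proves the second assertion. The first follows because $|\theta(x_i)|<\psi_+(x_i)$ whenever $w_i>0$, and $\psi_+(x_i)$ decreases to $\psi_+(\bar x)=0$. □

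## 4. ESTIMATES NEAR THE SOLUTION

From here on we impose the hypotheses of Theorem 5.2 of [Wie.1].

**Assumption 4.1:**

(i) The functions $f^0,\dots,f^p$ are twice continuously differentiable.

(ii) The set $L=\{x\mid\psi(x)\le\psi_+(x_0)\}$ is bounded and contains exactly one stationary point, $\hat x$. This point is feasible. With $\hat J=\{j\in\underline p\mid f^j(\hat x)=0\}$, there is an $\bar h$ such that $\langle\nabla f^j(\hat x),\bar h\rangle<0$ for all $j\in\hat J$.

(iii) There is an $m\in(0,\gamma)$ such that

$$\Big\langle u,\sum_{j\ge0}\nu^j\nabla^2f^j(\hat x)\,u\Big\rangle>m|u|^2$$

for every multiplier $\nu$ at $\hat x$ and every $u\ne0$ orthogonal to all the $\nabla f^j(\hat x)$, $j\in\hat J$.

(iv) Every multiplier $\nu$ at $\hat x$ satisfies $\{j\in\underline p\mid\nu^j>0\}=\hat J$. □

Fix any $M>\max\{\gamma,\|\nabla^2f^0(\hat x)\|,\dots,\|\nabla^2f^p(\hat x)\|\}$. Adding a constant to $f^0$ does not affect the algorithm, so we take $f^0(\hat x)=0$.

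In the local estimates, $x$ is an arbitrary point near $\hat x$. Limits and the symbols $O$ and $o$ refer to $x\to\hat x$, uniformly over the choice of $\mu$ in Step 1.

**Lemma 4.1:** *The gradients $\nabla f^j(\hat x)$, $j\in\hat J$, are linearly independent. The multiplier $\hat\mu$ at $\hat x$ is unique, and $\hat\mu^0>0$. Moreover $\mu\to\hat\mu$, $h\to0$, $w\to0$, and $J=\hat J$ for $x$ near $\hat x$.*

**Proof:** Let $\nu$ be a multiplier at $\hat x$. Taking the inner product of the first equation in (2.1) with $\bar h$ shows that $\nu^0>0$. Suppose that $\sum_ja^j\nabla f^j(\hat x)=0$ for a vector $a\neq0$ supported on $\hat J$. We may assume that some $a^j>0$. For $t=\min\{\nu^j/a^j\mid a^j>0\}$, the vector $\nu-ta$ normalizes to a multiplier that violates (iv). So the gradients are independent. Hence (2.1) determines the ratios $\nu^j/\nu^0$, and with them $\nu$.

By continuity, every limit point of $\mu$ is a maximizer in (2.5) at $\hat x$. Thus $\mu\to\hat\mu$, and (2.4) gives $h\to0$ and $w\to0$. For $j\in\hat J$, we have $\mu^j\to\hat\mu^j>0$. For $j\in\underline p\setminus\hat J$, we have $q^j(h)-w\to f^j(\hat x)<0$, so $\mu^j=0$ near $\hat x$ by (2.2). □

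Near $\hat x$, then, the PMT direction satisfies $q^0(h)=w$. The next lemma measures the effect of the correction.

**Lemma 4.2:** *We have $r=0$ for $x$ near $\hat x$. Moreover $d\to0$ and*

$$\mu^0q^0(d)=w+O(w^2).\tag{4.1}$$

**Proof:** We first find a point $y\in h+\mathbb R\Delta$ such that

$$q^j(y)=0\quad\forall j\in\hat J,\qquad|y-h|=O(|w|).\tag{4.2}$$

If $\hat J$ is empty, take $y=h$. Otherwise $0<\mu^0<1$. The vectors $\nabla q^j(h)=\nabla f^j(x)+\gamma h$, $j\in\hat J$, have an affine hull parallel to $S$. So they have a common projection $v$ onto $S^\perp$, and $v$ is an affine combination of them. Since they converge to linearly independent vectors, $|v|$ is bounded away from zero. Projecting the first equation in (2.2) gives

$$\mu^0\Delta+(1-\mu^0)v=0,\tag{4.3}$$

so $\mathbb R\Delta=\mathbb Rv$. For every $j\in\hat J$,

$$q^j\big(h+t\,v/|v|\big)=w+|v|\,t+\tfrac\gamma2t^2.$$

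As $w\to0$, this quadratic has the real root $t=-2w/\big(|v|+\sqrt{|v|^2-2\gamma w}\,\big)=O(|w|)$. This proves (4.2).

Since $y\to0$, we have $q^j(y)\to f^j(\hat x)<0$ for $j\in\underline p\setminus\hat J$. Thus $y\in Y$, and so $d\in Y$ and $r=0$. Applying (2.3) at $d$ and at $y$, we get

$$w+\tfrac\gamma2|d-h|^2\le\mu^0q^0(d)\le\mu^0q^0(y)=w+\tfrac\gamma2|y-h|^2.$$

This gives (4.1). It also gives $|d-h|\le|y-h|$, whence $d\to0$. □

Now define

$$\ell_\nu(x)=\sum_{j\ge0}\nu^jf^j(x),\qquad s=s(x)=\Big(\sum_{j\in\hat J}f^j(x)^2\Big)^{1/2}.$$

**Lemma 4.3:** *As $x\to\hat x$,*

$$\ell_{\hat\mu}(x)\ge\tfrac m2|x-\hat x|^2-o(s),\tag{4.4a}$$

$$\ell_\mu(x)\le\tfrac{\gamma^2}{2m}|h|^2+o(s).\tag{4.4b}$$

**Proof:** Put $\Lambda_\nu=\ell_\nu+\frac c2s^2$. For some $c>0$ and all unit vectors $u$,

$$\langle u,\nabla^2\Lambda_{\hat\mu}(\hat x)u\rangle=\langle u,\nabla^2\ell_{\hat\mu}(\hat x)u\rangle+c\sum_{j\in\hat J}\langle\nabla f^j(\hat x),u\rangle^2>m.$$

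Otherwise, unit vectors violating this inequality for $c=1,2,\dots$ would have a limit point that violates (iii). Fix such a $c$. By continuity, there is a ball about $\hat x$ on which $\Lambda_\nu$ is strongly convex with modulus $m$, for all $\nu$ near $\hat\mu$.

Both $\Lambda_{\hat\mu}$ and its gradient vanish at $\hat x$. Hence $\Lambda_{\hat\mu}(x)\ge\frac m2|x-\hat x|^2$, which gives (4.4a).

Next take $\nu=\mu$, held fixed when differentiating. Since $J=\hat J$, we have $\Lambda_\mu(\hat x)=0$. Strong convexity then gives

$$\ell_\mu(x)\le\Lambda_\mu(x)\le\langle\nabla\Lambda_\mu(x),x-\hat x\rangle-\tfrac m2|x-\hat x|^2\le\tfrac1{2m}|\nabla\Lambda_\mu(x)|^2.$$

By (2.4), $\nabla\Lambda_\mu(x)=-\gamma h+O(s)$. Its squared norm is $\gamma^2|h|^2+O(|h|s+s^2)$. Since $h\to0$ and $s\to0$, (4.4b) follows. □

## 5. CONVERGENCE AND RATE OF CONVERGENCE

Let $p_\varepsilon=\varepsilon f^0+\psi_+$. Call $\varepsilon$ *admissible* if $0<\varepsilon<\hat\mu^0/(1-\hat\mu^0)$, where the upper bound is $+\infty$ if $\hat\mu^0=1$. With our normalization, $p_\varepsilon(\hat x)=0$.

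**Proposition 5.1:** *Let Assumption 4.1 hold, and let $\varepsilon$ be admissible. There is a ball $B$ about $\hat x$ such that, for all $x\in B$,*

$$p_\varepsilon(x)\ge\tfrac12\varepsilon m|x-\hat x|^2,\tag{5.1a}$$

$$p_\varepsilon(x^+)\le\Big(1-\beta\frac mM\Big)p_\varepsilon(x).\tag{5.1b}$$

**Proof:** For $\nu=\hat\mu$ and for $\nu=\mu$, we split the penalty function as

$$\frac{\nu^0}\varepsilon\,p_\varepsilon(x)=\ell_\nu(x)+\sigma_\nu,\tag{5.2}$$

where

$$\sigma_\nu=\frac{\nu^0}\varepsilon\psi_+(x)-\sum_{j\in\hat J}\nu^jf^j(x)=\Big[\frac{\nu^0}\varepsilon-(1-\nu^0)\Big]\psi_+(x)+\sum_{j\in\hat J}\nu^j\big[\psi_+(x)-f^j(x)\big].$$

By admissibility, (iv) and Lemma 4.1, all the coefficients in the last expression are bounded below by a positive constant near $\hat x$. Since $|f^j|\le\psi_++(\psi_+-f^j)$, there is a constant $c_1>0$ such that

$$\sigma_\nu\ge c_1s\ge0.\tag{5.3}$$

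Thus $\sigma_\nu$ absorbs the error terms of Lemma 4.3. In particular, (5.2) and (4.4a) give $(\hat\mu^0/\varepsilon)\,p_\varepsilon(x)\ge\frac m2|x-\hat x|^2$ near $\hat x$. This implies (5.1a).

To prove (5.1b), we compare both the error and the decrease with

$$D=\sigma_\mu+\tfrac\gamma2|h|^2=\frac{\mu^0}\varepsilon\psi_+(x)-w.$$

The two expressions agree by (2.4).

*The error.* By (5.2), (4.4b), (5.3) and the inequality $\gamma/m>1$, for $x$ near $\hat x$,

$$\frac{\mu^0}\varepsilon\,p_\varepsilon(x)\le\frac\gamma m\cdot\frac\gamma2|h|^2+(1+o(1))\,\sigma_\mu\le\frac\gamma m\,D.\tag{5.4}$$

*The decrease.* Since $d\to0$, all the Hessians $\nabla^2f^j$ have norm at most $M$ on the segment $[x,x+d]$ when $x$ is near $\hat x$. By Taylor's theorem, (2.7) then holds for every step size in $(0,\gamma/M]$. So Step 3 returns $\lambda\ge\lambda_*$, where $\lambda_*$ is the largest power of $\beta$ not exceeding $\gamma/M$. Note that $\lambda_*>\beta\gamma/M$ strictly.

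By (2.4) and (5.3), $|w|\le s+\frac\gamma2|h|^2=O(D)$. Since $w\to0$, it follows that $w^2=o(D)$. Hence (2.6) and Lemma 4.2 give, for $x$ near $\hat x$,

$$\frac{\mu^0}\varepsilon\big[p_\varepsilon(x)-p_\varepsilon(x^+)\big]\ge\lambda\Big[\frac{\mu^0}\varepsilon\psi_+(x)-\mu^0q^0(d)\Big]=\lambda\,(1+o(1))\,D\ge\frac{\beta\gamma}M\,D.\tag{5.5}$$

Together, (5.4) and (5.5) give (5.1b). □

**Theorem 5.1:** *Let Assumption 4.1 hold, let $M>\max_{j\ge0}\{\gamma,\|\nabla^2f^j(\hat x)\|\}$, and let Algorithm 2.1 generate $\{x_i\}$. Then:*

(a) *$x_i\to\hat x$.*

(b) *For every admissible $\varepsilon$ and all sufficiently large $i$,*

$$0\le p_\varepsilon(x_{i+1})-p_\varepsilon(\hat x)\le\Big(1-\beta\frac mM\Big)\big[p_\varepsilon(x_i)-p_\varepsilon(\hat x)\big].\tag{5.6a}$$

(c) *If some iterate is feasible, then for all sufficiently large $i$,*

$$0\le f^0(x_{i+1})-f^0(\hat x)\le\Big(1-\beta\frac mM\Big)\big[f^0(x_i)-f^0(\hat x)\big].\tag{5.6b}$$

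**Proof:** Fix an admissible $\varepsilon$, and take $B$ from Proposition 5.1. Since $d\to0$ as $x\to\hat x$, there is a $\delta>0$ such that $x^+\in B$ whenever $|x-\hat x|<\delta$. The set

$$N=\{x\in B\mid p_\varepsilon(x)<\tfrac12\varepsilon m\delta^2\}$$

is a neighborhood of $\hat x$. If $x\in N$, then $|x-\hat x|<\delta$ by (5.1a). So $x^+\in B$, and then $x^+\in N$ by (5.1b).

The iterates lie in the compact set $L$. By Theorem 3.1, some subsequence converges to a zero of $\theta$ in $L$, and this zero must be $\hat x$. Therefore the sequence enters $N$ and stays there. Now (5.1a–b) give (b). Thus $p_\varepsilon(x_i)\to0$, and (5.1a) gives (a). Finally, once an iterate is feasible, all later ones are, and $p_\varepsilon=\varepsilon f^0$ at these points. So (b) implies (c). □

Theorem 5.1 contains Theorem 5.2 of [Wie.1]. There, parts (b) and (c) are stated as bounds on the upper limit of the ratio of successive errors. The bound in (c) is the same as ours. The bound in (b) is

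$$1-\beta\frac mM\min\Big\{\frac{\varepsilon}{\hat\mu^0(1+\varepsilon)},\,1\Big\}.$$

Admissibility means that $0<\varepsilon<\hat\mu^0(1+\varepsilon)$, so the ratio in (5.6a) is strictly smaller.

## 6. CONCLUSION

Under the hypotheses of Wiest and Polak, their theorem follows from the identity (2.3), one scalar quadratic equation and the local convexity of an augmented Lagrangian. There is no need to show that the corrected direction solves the GQP. Lemma 4.2 also explains why the factor $\hat\mu^0$ in the bound for the PMT method ([Wie.1], Theorem 2.3) is absent here: to first order, the correction divides the predicted change in cost by $\mu^0$. The separate results of [Wie.1] on the conceptual algorithm, which do not assume strict complementarity, are neither used nor reproved.
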